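\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{hypothesis}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\pp}{\bm{p}}
\newcommand{\vv}{\bm{v}}
\newcommand{\kk}{\bm{k}}
\newcommand{\ww}{\bm{w}}
\newcommand{\nn}{\bm{n}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ff}{\bm{f}}
\newcommand{\FF}{\bm{F}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\ka}{\bm{\kappa}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eop}{\hfill$\square$}

\title{Global Tracking Control of Axisymmetric Aerial Vehicles\\ with Bounded Thrust and General Lift and Drag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

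\begin{abstract}
We study trajectory tracking for an axisymmetric vehicle in a constant wind, with thrust and angular velocity as inputs. The lift and drag coefficients are known smooth functions of the angle of attack, subject only to positivity of the drag. The thrust is confined to an arbitrary interval, so it may be non-reversible and smaller than the weight. We show that every trajectory that can be flown with a margin on the inputs is globally asymptotically stabilized by a sampled-data feedback with finite preview of the reference, provided that the angular velocity limit exceeds a threshold independent of the vehicle's initial state. The final convergence is exponential. Neither spherical equivalence nor a nonsingularity condition on the reference is required. For constant reference velocities and a non-reversible thrust that can be set below the weight, any positive angular velocity limit suffices if the thrust can also exceed the weight or if the normal force coefficient is positive. Examples show that the thrust margin and the threshold cannot be dispensed with in general.
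\end{abstract}

\section{Introduction}

Rockets, missiles, and aircraft with annular wings use a single attitude to point their thrust and to set their angle of attack. When such a vehicle is far from its intended trajectory, a rotation that improves the thrust direction may therefore degrade the aerodynamic force. A large thrust can override this conflict, but actual engines have a limited range, seldom reverse, and often cannot carry the vehicle's weight. A vehicle that is too slow may then have to dive before it can turn. It is not evident that a trajectory which the vehicle is able to follow can also be joined from every other flight condition.

The thrust direction approach of Hua, Hamel, Morin, and Samson \cite{hhms09} applies when the external forces do not depend on the attitude. Pucci, Hamel, Morin, and Samson \cite{phms} extended it to axisymmetric bodies whose drag and lift coefficients satisfy
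\begin{equation}\label{eq:sph}
C_D(\alpha)+C_L(\alpha)\cot\alpha=C_{D_0}
\end{equation}
for a constant $C_{D_0}$. Such a body is equivalent to a sphere after a change of thrust variable. Their main result \cite[Prop.~4]{phms} is local exponential stability, with unconstrained inputs, of references along which a certain apparent force $\bar\FF_p$ stays away from zero. Larger errors are covered only for solutions along which this force also stays away from zero \cite[Prop.~5]{phms}. For planar motion, Pucci \cite{pucci16} obtained a local form of the equivalence for more general coefficients, and showed that stall produces multiple equilibrium orientations and velocity profiles that cannot be followed exactly. A related force model underlies the fixed-wing path following design of \cite{khs19}. Global and almost global tracking results are available for multirotor models in which the commanded thrust is kept away from zero \cite{naldi17,leomanni24,martins26}. Willebeek-LeMair and Woolsey \cite{ww26} recently allowed the commanded thrust to vanish. They obtain practical tracking, with no upper bound on the thrust and with external forces independent of the attitude. We know of no global tracking result that combines general lift and drag with an arbitrary thrust range.

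This paper provides one for the model of \cite{phms} in a constant wind. Condition \eqref{eq:sph} is replaced by positivity of the drag, and the condition on $\bar\FF_p$ is removed. The reference only has to be a motion of the vehicle whose inputs keep a margin from their limits. Stability is global and both input limits are respected, provided that the angular velocity limit exceeds a finite threshold. Near the reference, the error decays exponentially with a factor proportional to the square root of its initial value. The square root is unavoidable in general, and it disappears for the nonsingular references considered in \cite{phms}. In exchange, the feedback is a sampled-data law that needs a finite preview of the reference.

The global argument rests on two properties of the set of velocities that can be maintained on average. This set is connected, and every flight with admissible thrust comes close to it at bounded time intervals. The vehicle can thus reach the set, move within it, and wait for the reference to pass by. These properties, and a local correction whose estimates are uniform in the turning rate, are the new ingredients. The surrounding techniques are classical. Periodically updated open-loop controls were used for robust stabilization in \cite{br95,ms99}, and \cite{clss97} derives sampled feedback from controllability in a general setting. Oscillating inputs that generate Lie bracket directions appear, for instance, in \cite{mcb02,zuyev16}, and the second-order effect used here is the one behind Goh's condition \cite{goh66}. We also borrow chattering approximations \cite{ac84}, controlled chains with small jumps \cite{ck00}, and the idea of planning through trim conditions \cite{fdf05}.

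Section \ref{sec:background} describes the model and the admissible references. Section \ref{sec:eq} presents the two geometric properties. Section \ref{sec:control} constructs the feedback, states the main result (Proposition \ref{prop:main}), and examines its limits on examples. All proofs are collected in the appendix.

\section{Notation and background}\label{sec:background}

Vectors are written in bold and identified with their coordinates in an inertial basis $(\bm i_0,\bm j_0,\kk_0)$, with $\kk_0$ pointing downward. Gravity is $\bg=g\kk_0$ with $g>0$. The unit sphere is $\Sph$, and $B_R$ is the closed ball of radius $R$ centered at the origin. We set $\sat_\varepsilon(\bm y)=\min\{1,\varepsilon/|\bm y|\}\,\bm y$, with $\sat_\varepsilon(\bm 0)=\bm 0$. Relations involving inputs or time derivatives are understood almost everywhere.

\subsection{Equations of motion}

Let $\pp$ and $\vv$ be the position and velocity of the center of mass, and $\kk\in\Sph$ the axis of symmetry. The thrust force is $-T\kk$. As in \cite{phms}, body forces are neglected and the inputs are $T$ and the angular velocity $\om$. The wind is known and constant, so we work in the inertial frame that moves with the air. Forces are divided by the mass, so that $T=g$ balances the weight. The time unit is the controller's sampling period, which may be chosen freely. The state $x=(\pp,\vv,\kk)$ then satisfies
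\begin{equation}\label{eq:model}
\dot\pp=\vv,\qquad \dot\vv=\ff(\vv,\kk,T)+\bm d(t),\qquad \dot\kk=\om\times\kk,
\end{equation}
with
\[
\ff(\vv,\kk,T):=\bg+\FF(\vv,\kk)-T\kk .
\]
Here $\FF$ is the aerodynamic force and $\bm d$ is an unknown measurable perturbation, with $\bar d:=\sup_t|\bm d(t)|\le1$. Spin about $\kk$ has no effect on $x$. We therefore always take $\om=\kk\times\dot\kk$, so that $|\om|=|\dot\kk|$. The distance between two states is $|x-x'|:=|\pp-\pp'|+|\vv-\vv'|+|\kk-\kk'|$.

\subsection{Aerodynamic forces}

Let $\alpha\in[0,\pi]$ be the angle between $-\kk$ and $\vv$. At constant Reynolds and Mach numbers, the force on an axisymmetric body is \cite[Sec.~3]{phms}
\begin{equation}\label{eq:F}
\FF(\vv,\kk)=-k_a|\vv|\left[\bigl(C_D(\alpha)+C_L(\alpha)\cot\alpha\bigr)\vv+\frac{C_L(\alpha)}{\sin\alpha}|\vv|\,\kk\right],
\end{equation}
with a constant $k_a>0$.

\begin{hypothesis}\label{hyp}
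The functions $C_D(\alpha)$ and $C_L(\alpha)/\sin\alpha$ are $C^2$ functions of $\cos\alpha\in[-1,1]$, and $C_D>0$ on $[0,\pi]$.
\end{hypothesis}

This assumption is in force throughout. It allows stall, and it does not require fore-and-aft symmetry. Direct inspection of \eqref{eq:F} gives the following properties.

\smallskip\noindent
$\mathbf{P1:}$ $\FF(O\vv,O\kk)=O\FF(\vv,\kk)$ for every rotation $O$.

\noindent
$\mathbf{P2:}$ $\FF(s\vv,\kk)=s^2\FF(\vv,\kk)$ for $s\ge0$.

\noindent
$\mathbf{P3:}$ $\vv\cdot\FF(\vv,\kk)=-k_aC_D(\alpha)|\vv|^3\le-c|\vv|^3$, with $c:=k_a\min C_D>0$.

\smallskip\noindent
Moreover, $\FF$ is $C^2$ for $\vv\ne\bm0$, and by P2 its second derivatives are bounded for bounded $\vv$. Hence $\FF$ is $C^1$ everywhere, with derivatives that are Lipschitz on bounded sets.

\subsection{Control model}

The inputs must satisfy
\begin{equation}\label{eq:limits}
T_{\min}\le T\le T_{\max},\qquad |\om|\le\omega_{\max},
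\end{equation}
where $T_{\min}<T_{\max}$ are any real numbers. For $\delta\in(0,1/2]$, define
\[
\Delta:=T_{\max}-T_{\min},\qquad I_\delta:=[T_{\min}+\delta\Delta,\;T_{\max}-\delta\Delta].
\]
A reference $x_r=(\pp_r,\vv_r,\kk_r)$ on $[0,\infty)$ is \emph{$\delta$-feasible} if it solves \eqref{eq:model} with $\bm d=\bm0$ for measurable inputs satisfying
\[
T_r(t)\in I_\delta,\qquad |\om_r(t)|\le(1-\delta)\omega_{\max}.
\]
The tracking errors are $e(t):=|x(t)-x_r(t)|$ and $\tilde\pp:=\pp-\pp_r$.

Set $T_*:=\max\{|T_{\min}|,|T_{\max}|\}$ and $R_0:=\max\{2/c,\sqrt{2(g+T_*+1)/c}\}$. By P3, any input satisfying \eqref{eq:limits} yields
\begin{equation}\label{eq:speed}
\frac{d}{dt}|\vv|\le-\frac c2|\vv|^2\qquad\text{whenever } |\vv|\ge R_0 .
\end{equation}
Every ball of radius at least $R_0$ is thus forward invariant for $\vv$, and it is entered within one time unit. We fix a bound $V$ on the initial reference speed $|\vv_r(0)|$ and set
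\[
R:=\max\{V,R_0\}+1 .
\]
Then $|\vv_r(t)|\le R-1$ for all $t$.

\section{Symmetric bodies and averaged equilibria}\label{sec:eq}

By alternating between several attitudes and thrust values, the vehicle can approximate on average any force in
\[
K(\vv):=\mathrm{conv}\,\{\FF(\vv,\kk)-T\kk:\ \kk\in\Sph,\ T\in I_\delta\}.
\]
The set of \emph{averaged equilibrium velocities} is
\[
E:=\{\vv\in\RR^3:\ -\bg\in K(\vv)\}.
\]
For $\vv\neq\bm0$, the compact convex set $K(\vv)$ is invariant under rotations about $\vv$, by P1. With each of its points it therefore contains the disc bounded by that point's orbit. The set $K(\bm0)$ is a ball centered at the origin. In both cases we obtain the criterion
\begin{equation}\label{eq:disc}
\ka\in K(\vv),\quad \vv\cdot\ka=-\vv\cdot\bg,\quad |\ka|\ge g\qquad\Longrightarrow\qquad \vv\in E .
\end{equation}
In words, once the speed is balanced, any excess of transverse force can be averaged away. The next two results follow from this observation.

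\begin{proposition}\label{prop:conn}
The set $E$ is nonempty, compact, connected, and contained in $B_{R_0}$.
\end{proposition}

\begin{proposition}\label{prop:rec}
For every $\nu>0$ there is $L>0$ with the following property. Let $\vv(\cdot)$ solve $\dot\vv=\ff(\vv,\kk,T)$ in $B_R$ on an interval of length $L$, with measurable $\kk(t)\in\Sph$ and $T(t)\in I_\delta$. Then $\dist(\vv(t),E)<\nu$ at some instant of this interval.
\end{proposition}

Proposition \ref{prop:rec} applies to every $\delta$-feasible reference, however aggressive. It is in the spirit of the Poincar\'e--Bendixson theory, since the symmetry reduces the velocity dynamics to two dimensions. The proof is direct: it constructs a function that increases at a uniform rate along all solutions as long as they stay away from $E$.

\section{Control design}\label{sec:control}

The feedback combines a correction that contracts small errors over one sampling period with an approximate path to the reference. The correction absorbs the imperfections of the path.

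\subsection{Error correction along a nominal motion}

A \emph{nominal arc} is a solution $\bar x=(\bar\pp,\bar\vv,\bar\kk)$ of \eqref{eq:model} on $[0,1]$ with $\bm d=\bm0$, $|\bar\vv(0)|\le R$, a measurable thrust $\bar T\in[T_{\min},T_{\max}]$, and a bounded angular velocity $\bar\om$. Along such an arc, define the $3\times3$ matrices
\begin{equation}\label{eq:BM}
\Pi:=\Id-\bar\kk\bar\kk^\top,\qquad B:=\bigl(\partial_{\kk}\FF(\bar\vv,\bar\kk)-\bar T\,\Id\bigr)\Pi,\qquad M:=B-\bar\kk\bar\kk^\top .
\end{equation}
The matrix $M$ represents the differential of $\ff$ with respect to $(\kk,T)$. We call the arc \emph{$\mu$-regular} if $\bar T$ and $\bar\kk$ are $\mu$-Lipschitz and $M(t)$ is invertible with $|M(t)^{-1}|\le\mu$ for all $t$. A reference is \emph{regular} if these conditions hold on $[0,\infty)$ for some $\mu$.

When $M$ is singular, some force direction is unavailable at first order. However, a thrust variation $u$ and a simultaneous tilt $\et$ produce the force $-u\et$, whatever the aerodynamic coefficients. Making them oscillate in phase gives the following result.

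\begin{proposition}\label{prop:loc}
For every $\rho\in(0,1)$ there are $\varepsilon_1,C_1>0$, independent of the nominal arc and in particular of the size of $\bar\om$, with the following property. If $e_0:=|x(0)-\bar x(0)|\le\varepsilon_1$, there are inputs on $[0,1]$, determined by $x(0)$ and the arc, such that
\begin{gather}
|x(1)-\bar x(1)|\le\rho e_0+C_1\bar d,\label{eq:contr}\\
|x-\bar x|\le C_1\sqrt{e_0}+C_1\bar d,\qquad |T-\bar T|\le C_1\sqrt{e_0},\qquad |\om-\bar\om|\le(1+|\bar\om|)\,C_1\sqrt{e_0}.\label{eq:size}
\end{gather}
For every $\mu$ there are also $\varepsilon_2,C_2>0$ such that, if the arc is $\mu$-regular and $e_0\le\varepsilon_2$, a second choice of inputs satisfies \eqref{eq:contr} and \eqref{eq:size} with $C_2e_0$ in place of $C_1\sqrt{e_0}$.
\end{proposition}

The two choices are given by formulas \eqref{eq:first} and \eqref{eq:second} in the appendix. Independence from $\bar\om$ is essential below. A more accurate path requires faster rotations, and the argument would be circular if faster rotations in turn required more accuracy.

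\subsection{Joining the reference}

Consider triples $(\ww,\bar\kk,\bar T)$ of time functions, where $\ww$ is piecewise continuous with values in $B_R$, $\bar\kk$ is Lipschitz with values in $\Sph$ and $|\dot{\bar\kk}|\le(1-\delta)\omega_{\max}$, and $\bar T$ is measurable with values in $I_\delta$. The \emph{defect} of a triple is
\[
\sup_{0\le t-s\le1}\left|\ww(t)-\ww(s)-\int_s^t\ff(\ww,\bar\kk,\bar T)\,d\tau\right| .
\]
When triples are concatenated with $\bar\kk$ continuous, the defect is at most the sum of their defects and of the jumps of $\ww$ at the junctions. For integers $n,\ell\ge0$, a \emph{$\nu$-plan of length $\ell$ at time $n$} is a triple on $[n,\infty)$ that has defect at most $\nu$ and equals $(\vv_r,\kk_r,T_r)$ on $[n+\ell,\infty)$. The only plan of length zero is the reference itself. Plans do not involve the position.

\begin{proposition}\label{prop:plan}
For every $\nu>0$ there are $\omega_1>0$ and an integer $\ell_0\ge1$ with the following property. Suppose that $(1-\delta)\omega_{\max}\ge\omega_1$ and that the reference is $\delta$-feasible with $|\vv_r(0)|\le V$. Then, at every integer time, every point of $B_R\times\Sph$ is the initial value of $(\ww,\bar\kk)$ for a $\nu$-plan of length at most $\ell_0$.
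\end{proposition}

\subsection{Position and velocity control with bounded inputs}

The feedback has three positive parameters $\rho,\varepsilon,\nu$. At each integer time $n$, the inputs on $[n,n+1)$ are computed from $x(n)$ as follows.

\begin{enumerate}
\item If $|\vv(n)|>R$, apply $T=T_{\min}$ and $\om=\bm0$, and skip the remaining steps.
\item Select, by any fixed rule, a shortest $\nu$-plan at time $n$ among those satisfying
\begin{equation}\label{eq:near}
|\vv(n)-\ww(n)|+|\kk(n)-\bar\kk(n)|\le\varepsilon .
\end{equation}
\item Take as nominal arc on $[n,n+1]$ the unperturbed solution with the plan's attitude $\bar\kk$ and thrust $\bar T$, starting from
\[
\bar\pp(n)=\pp(n)-\sat_\varepsilon(\tilde\pp(n)),\qquad\bar\vv(n)=\ww(n).
\]
\item Apply the inputs of Proposition \ref{prop:loc}. The second choice is used when the reference is regular, the plan has length zero, and $|x(n)-\bar x(n)|\le\varepsilon_2$. Otherwise the first choice is used.
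\end{enumerate}

We can now state the main result.

\begin{proposition}\label{prop:main}
Let Assumption \ref{hyp} hold, and fix $T_{\min}<T_{\max}$, $\delta\in(0,1/2]$, $V\ge0$, and $\lambda>0$. There exist $\omega_0,d_0>0$ and parameters $\rho,\varepsilon,\nu$ with the following property. Let $\omega_{\max}\ge\omega_0$, and let $x_r$ be any $\delta$-feasible reference with $|\vv_r(0)|\le V$. Then there is $C>0$ such that, for every integer initial time $t_0\ge0$, every $x(t_0)\in\RR^3\times\RR^3\times\Sph$, and every perturbation with $\bar d\le d_0$, the feedback is well defined, satisfies \eqref{eq:limits}, and ensures the following.
\begin{description}
\item[(i)] One has $e(t)\le C(1+e(t_0))$ for all $t\ge t_0$, and $e(t_1)\le\varepsilon$ for some integer $t_1$ with $0\le t_1-t_0\le C(1+e(t_0))$.
\item[(ii)] If $e(t_1)\le\varepsilon$ at an integer $t_1\ge t_0$, then for $t\ge t_1$
\begin{equation}\label{eq:exp}
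e(t)+|T-T_r|+|\om-\om_r|\le C\left(\sqrt{e(t_1)}\,\exp(-\lambda(t-t_1))+\sqrt{\bar d}\right).
\end{equation}
\item[(iii)] If the reference is regular, \eqref{eq:exp} holds without the two square roots.
\end{description}
In particular, for $\bm d=\bm0$ the reference is uniformly globally asymptotically stable, and it is also locally exponentially stable when it is regular.
\end{proposition}

Some remarks help to situate this result.
\begin{enumerate}
\item Under \eqref{eq:sph}, the change of variable of \cite{phms} gives
\[
\ff=\bg-k_aC_{D_0}|\vv|\vv-T_p\kk,\qquad T_p:=T+k_a|\vv|^2\frac{C_L(\alpha)}{\sin\alpha}.
\]
Along a reference, the apparent force $\bar\FF_p:=\bg-k_aC_{D_0}|\vv_r|\vv_r-\dot\vv_r$ equals $T_p\kk_r$. The matrix $M$ is block triangular in the splitting $\kk_r^\perp\oplus\RR\kk_r$, and $\det M=-|\bar\FF_p|^2$. Suppose that $\vv_r,\dot\vv_r,\ddot\vv_r$ are bounded. The assumption in \cite[Prop.~4]{phms} that $|\bar\FF_p|$ stays away from zero then makes the reference regular, and feasible for wide enough limits. Item (iii) recovers local exponential stability in this case, and item (i) makes the attraction global. Items (i) and (ii) hold even if $\bar\FF_p$ vanishes identically.
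\item The threshold $\omega_0$ depends only on the vehicle, the thrust limits, $\delta$, $V$, $\lambda$, and the sampling period. It does not depend on the initial state. By \eqref{eq:exp}, the inputs converge to the reference inputs when $\bm d=\bm0$, so any fast rotations added by the controller are transient.
\item The computation at time $n$ uses the reference only on $[n,n+\ell_0]$. The minimization in Step 2 serves to make the law a function of $n$ and $x(n)$. One may instead store the plan constructed in the proof of Proposition \ref{prop:plan} and follow it, switching to the plan of length zero as soon as that plan satisfies \eqref{eq:near}. The proof is unchanged.
\end{enumerate}

For an important class of references, no threshold on the angular velocity is needed. Note that $(C_D+C_L\cot\alpha)\sin\alpha$ is the coefficient of the force normal to the axis. Condition (b) below expresses that this force opposes the crossflow.

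\begin{proposition}\label{prop:slow}
Let Assumption \ref{hyp} hold, with $0\le T_{\min}<g$ and $T_{\min}<T_{\max}$. Suppose that at least one of the following conditions is satisfied:
\[
\text{(a)}\quad T_{\max}>g,\qquad\qquad\text{(b)}\quad\min_{\alpha\in[0,\pi]}\bigl(C_D(\alpha)+C_L(\alpha)\cot\alpha\bigr)>0 .
\]
Let $\omega_{\max}>0$ and $\lambda>0$ be arbitrary. Consider a reference that is $\delta$-feasible for some $\delta$, and suppose that for some $L_r>0$ every interval of length $L_r$ contains an instant at which $\ff(\vv_r,\kk_r,T_r)=\bm0$. Then, after possibly decreasing $\delta$, there are $\rho,\varepsilon,\nu,d_0,C$ for which the feedback is well defined, satisfies \eqref{eq:limits}, and ensures (i)--(iii).
\end{proposition}

This covers all feasible references with constant velocity. Condition (b) holds for every vehicle that satisfies Assumption \ref{hyp} and \eqref{eq:sph}, since then $C_{D_0}=C_D(\pi/2)>0$.

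\subsection{Examples}

Three examples, all with $\bm d=\bm0$, show that the restrictions in Proposition \ref{prop:main} are not due to the particular controller.

\paragraph{The thrust margin cannot be zero.}
Take a sphere, for which $\FF=-c|\vv|\vv$, with $T\in[0,g]$ and a hovering reference, so that $T_r=T_{\max}$. The downward velocity $z=\kk_0\cdot\vv$ satisfies $\dot z\ge-c|\vv|z$. A vehicle that starts at rest below the reference therefore never climbs.

\paragraph{The square root of the initial error is optimal.}
Take the coefficients proposed in \cite{phms},
\[
C_D=c_0+2c_1\sin^2\alpha,\qquad C_L=c_1\sin2\alpha,\qquad c_0,c_1>0,
\]
and $T\in[0,2g]$. Here $C_{D_0}=c_0+2c_1$ and $T_p=T-2c_1k_a|\vv|\,\kk\cdot\vv$. Consider the tail-first descent
\[
\kk_r=\kk_0,\qquad \vv_r=s\kk_0,\qquad k_aC_{D_0}s^2=g,\qquad T_r=2c_1g/C_{D_0}\in(0,g).
\]
It is feasible, and $T_p=0$ along it. Thus $\bar\FF_p\equiv\bm0$, and \cite[Prop.~4]{phms} does not apply. The variable $\zeta:=\bm i_0\cdot(\vv+k_aC_{D_0}s\,\tilde\pp)$ satisfies
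\[
\dot\zeta=-k_aC_{D_0}(|\vv|-s)\,\bm i_0\cdot\vv-T_p\,\bm i_0\cdot\kk=O\bigl((e+|T-T_r|)^2\bigr).
\]
Suppose that some controller ensures $e(t)+|T-T_r|\le Ce(0)^\gamma\exp(-\lambda t)$ for all small $e(0)$, with $\gamma,\lambda>0$. Start from a pure position error along $\bm i_0$. Since $\zeta$ tends to zero, integration gives $k_aC_{D_0}s\,e(0)=|\zeta(0)|=O(e(0)^{2\gamma})$. Hence $\gamma\le1/2$.

Moreover, when $\vv=\vv_r$ and $\kk$ is close to $\kk_0$, the acceleration $-T_p\kk$ cannot be horizontal and nonzero. Brockett's necessary condition \cite{brockett83}, that the right-hand side of the error equations be onto a neighborhood of zero, therefore fails. No smooth time-invariant static feedback of the error stabilizes this descent.

\paragraph{The angular velocity threshold cannot be removed in general.}
Take $k_a=g=1$, $C_D=1$, $C_L=2\sin4\alpha$, $T\in[4,6]$, and $\omega_{\max}\le2$. At $\alpha=\pi/3$, formula \eqref{eq:F} gives $\FF=2|\vv|^2\kk$. There is thus a $1/2$-feasible reference with $\kk_r=\kk_0$, $T_r=5$, $\om_r=\bm0$, and a constant velocity of norm $\sqrt2$. With $s=|\vv|$, every solution satisfies, for $s>0$ and (in the second inequality) $0<\alpha<\pi$,
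\[
\dot s\ge T\cos\alpha-1-s^2,\qquad s\dot\alpha\le1-T\sin\alpha-s^2C_L(\alpha)+s|\om| .
\]
At $\alpha=\pi/6$, the second bound is at most $-1-\sqrt3s^2+2s<0$. At $s=3/2$ and $\alpha\le\pi/6$, the first is at least $2\sqrt3-13/4>0$. The set $\{\alpha\le\pi/6,\ s\ge3/2\}$ is therefore forward invariant under all admissible inputs, and from this set the velocity cannot converge to $\vv_r$.

\section{Conclusion and perspectives}

For an axisymmetric vehicle with smooth coefficients and positive drag, flying in a constant wind, a trajectory that can be flown with an input margin can be tracked from every initial state. This holds for any thrust range, as long as the vehicle can turn fast enough. The constants obtained here are not optimized, and the smallest sufficient angular velocity limit is not determined outside the setting of Proposition \ref{prop:slow}. This question matters in practice, because the steady aerodynamic model loses accuracy during fast rotations. Unlike the law of \cite{phms}, the present feedback is not smooth and contains no integral action, and it has not been tested in simulation. Extensions of the global result to time-varying winds, Mach-dependent coefficients, torque inputs, and altitude constraints are left open.

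\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:conn}}

By Carath\'eodory's theorem, each element of $K(\vv)$ is a convex combination of four forces $\FF(\vv,\kk_i)-T_i\kk_i$. Continuity of $\FF$ and compactness of $\Sph\times I_\delta$ then show that $E$ is closed. For $\vv\in E$, P3 gives $0\le|\vv|(g+T_*-c|\vv|^2)$, so $E\subset B_{R_0}$.

We first consider vertical velocities. For fixed $\kk$, P2 and P3 show that $z\mapsto\kk_0\cdot\FF(z\kk_0,\kk)$ is a continuous decreasing bijection of $\RR$. The minimum $\kappa_-(z)$ and the maximum $\kappa_+(z)$ of $\kk_0\cdot\ka$ over $K(z\kk_0)$ are therefore nonincreasing in $z$. By \eqref{eq:disc},
\[
z\kk_0\in E\quad\Longleftrightarrow\quad\kappa_-(z)\le-g\le\kappa_+(z).
\]
These inequalities define an interval. It is nonempty because, for any fixed $\kk$ and $T\in I_\delta$, the equation $\kk_0\cdot(\FF(z\kk_0,\kk)-T\kk)=-g$ has a solution $z$.

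It remains to join each nonvertical $\vv\in E$ to the vertical axis within $E$. Write $\vv=\sqrt{q_*}\,\nn$ with $\nn\in\Sph$. There are convex weights $\theta_i$ and pairs $(\kk_i,T_i)\in\Sph\times I_\delta$ such that
\[
\ka(q):=q\sum_i\theta_i\FF(\nn,\kk_i)-\sum_i\theta_iT_i\kk_i
\]
satisfies $\ka(q_*)=-\bg$. By P2, $\ka(q)\in K(\sqrt q\,\nn)$ for all $q\ge0$. The function $|\ka(q)|$ is convex and equals $g$ at $q_*$. It is therefore at least $g$ on one of the two intervals $[0,q_*]$ and $[q_*,\infty)$.

Move $q$ from $q_*$ into that interval, and stop the first time that $q=0$ or $|\nn\cdot\ka(q)|=g$. This occurs at a finite value, because $|\nn\cdot\ka(q_*)|<g$ and $\nn\cdot\ka(q)$ is affine with nonzero slope by P3. For the values of $q$ so covered, let $\nn(q)$ be the unit vector in the closed vertical half-plane containing $\nn$ such that
\[
\nn(q)\cdot\bg=-\nn\cdot\ka(q).
\]
It is continuous in $q$, and $\nn(q_*)=\nn$. A rotation taking $\nn$ to $\nn(q)$ takes $\ka(q)$ to an element of $K(\sqrt q\,\nn(q))$ that satisfies the hypotheses of \eqref{eq:disc}. Hence $\sqrt q\,\nn(q)$ is a path in $E$. It ends at the origin or at a vertical velocity. \eop

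\subsection*{Proof of Proposition \ref{prop:rec}}

Let $Z:=\{\vv\in B_R:\dist(\vv,E)\ge\nu\}$, which we may assume nonempty. This compact set is invariant under rotations about the vertical. The orbits of these rotations are exactly the fibers of the map
\[
\Theta(\vv):=\bigl(|\vv|^2/2,\ \bg\cdot\vv\bigr)\in\RR^2 .
\]

Fix $\vv\in Z$, and consider the compact convex set
\[
D:=\{(\vv\cdot\bm y,\ \bg\cdot\bm y):\ \bm y\in\bg+K(\vv)\}.
\]
It does not meet the ray $\{0\}\times(-\infty,0]$. Indeed, suppose that $\bm y=\bg+\ka$ satisfies $\vv\cdot\bm y=0$ and $\bg\cdot\bm y\le0$. Then $\bg\cdot\ka\le-g^2$, so $|\ka|\ge g$, and \eqref{eq:disc} gives the contradiction $\vv\in E$.

Strict separation yields a linear form that is positive on $D$ and whose second coefficient is nonnegative. Since $D$ is compact, this coefficient can be slightly increased, and then normalized to one. There is thus a real number $\sigma$ such that
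\begin{equation}\label{eq:sep}
\bg\cdot\ff(\vv,\kk,T)-\sigma\,\vv\cdot\ff(\vv,\kk,T)>0\qquad\text{for all }(\kk,T)\in\Sph\times I_\delta .
\end{equation}

For fixed $\sigma$, the points of $Z$ at which \eqref{eq:sep} fails form a compact union of fibers of $\Theta$. Let $U_\sigma\subset\RR^2$ be the open complement of its image under $\Theta$. The sets $U_\sigma$ cover $\Theta(Z)$, and \eqref{eq:sep} is preserved by convex combinations of values of $\sigma$. A partition of unity therefore gives a smooth compactly supported function $\sigma:\RR^2\to\RR$ such that \eqref{eq:sep} holds for every $\vv\in Z$ with $\sigma=\sigma(\Theta(\vv))$.

The scalar equation $d\zeta_2/d\zeta_1=\sigma(\zeta_1,\zeta_2)$ has globally defined solutions. Let $H(\zeta_1,\zeta_2)$ be the value at abscissa zero of the solution through $(\zeta_1,\zeta_2)$. Then $H$ is smooth, $\partial_2H>0$, and $\partial_1H=-\sigma\,\partial_2H$. Along a solution of $\dot\vv=\ff$,
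\[
\frac d{dt}H(\Theta(\vv))=\partial_2H\;\bigl(\bg\cdot\ff-\sigma\,\vv\cdot\ff\bigr).
\]
The right-hand side has a positive minimum on $Z\times\Sph\times I_\delta$, while $H\circ\Theta$ is bounded on $Z$. The time during which a solution can remain in $Z$ is therefore uniformly bounded. \eop

\subsection*{Proof of Proposition \ref{prop:loc}}

If $e_0=0$, use the nominal inputs. Assume now that $e_0>0$. We take $\bm d=\bm0$ until Step 5. The constants $C$ and those implicit in $O(\cdot)$ depend only on the vehicle, the thrust limits, and $R$. In particular they do not depend on $\bar\om$ or on the integer $N$ introduced below.

\paragraph{Step 1: error equation.}
We look for inputs of the form
\[
T=\bar T+u,\qquad \kk=\sqrt{1-|\et|^2}\,\bar\kk+\et,\qquad\om=\kk\times\dot\kk,
\]
where $\et$ is Lipschitz, $\et\perp\bar\kk$, $|\et|\le1/2$, and $|u|\le1$. Set $z:=(\pp-\bar\pp,\vv-\bar\vv)\in\RR^6$ and $A:=\partial_{\vv}\FF(\bar\vv,\bar\kk)$, and define $\Phi$ and $\Psi$ by
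\[
\dot\Phi=\begin{pmatrix}0&\Id\\0&A\end{pmatrix}\Phi,\qquad\Phi(0)=\Id,\qquad\Psi:=\Phi^{-1}\begin{pmatrix}0\\ \Id\end{pmatrix}.
\]
Since $|\bar\vv|\le R$, the matrices $A,B,\Phi,\Phi^{-1},\Psi,\dot\Psi$ are all $O(1)$. The derivatives of $\FF$ are Lipschitz on bounded sets. Hence, as long as $|z|\le1$, the variable $y:=\Phi^{-1}z$ satisfies
\begin{equation}\label{eq:y}
\dot y=\Psi\bigl(B\et-u\bar\kk-u\et\bigr)+O\bigl(|y|^2+|\et|^2\bigr).
\end{equation}

\paragraph{Step 2: the force to be produced.}
Let $\chi(t):=t(1-t)$ and $W:=\int_0^1\chi\Psi\Psi^\top dt$. We claim that $W$ is invertible with $W^{-1}=O(1)$. For $\xi\in\RR^6$, write $\Phi(t)^{-\top}\xi=(\bm\xi_p,\bm\xi_v(t))$. Then $\bm\xi_p$ is constant and
\[
\dot{\bm\xi}_v=-\bm\xi_p-A^\top\bm\xi_v,\qquad\xi^\top W\xi=\int_0^1\chi|\bm\xi_v|^2dt .
\]
Multiplying the differential equation by $\chi^2$ and integrating by parts gives
\[
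\bm\xi_p\int_0^1\chi^2dt=\int_0^1\chi\,(2\dot\chi\,\Id-\chi A^\top)\,\bm\xi_v\,dt .
\]
Thus $|\bm\xi_p|^2\le C\xi^\top W\xi$. Also $|\bm\xi_v(t)|^2\le6\,\xi^\top W\xi$ for at least one $t$. Since $\Phi(t)=O(1)$, we obtain $|\xi|^2\le C\xi^\top W\xi$, which proves the claim.

Define
\[
\et_0(t):=(1-t)\Pi(t)\Pi(0)\kk(0),\qquad y_*:=y(0)+\int_0^1\Psi B\et_0\,dt,\qquad\bb:=\chi\Psi^\top W^{-1}y_* .
\]
Then $\et_0$, $\bb$, and $\dot\bb$ are $O(e_0)$, the function $\bb$ vanishes at $0$ and $1$, and
\begin{equation}\label{eq:target}
y(0)+\int_0^1\Psi(B\et_0-\bb)\,dt=0 .
\end{equation}
For $e_0<1$, any $\et$ with $\et(0)=\et_0(0)$ reproduces the actual initial attitude $\kk(0)$.

\paragraph{Step 3: the oscillation.}
Divide $[0,1]$ into $N$ cells $J_j=[j/N,(j+1)/N]$. On $J_j$, set
\[
\phi(t):=\sqrt2\sum_{i=1}^{43}\gamma_{ij}\sin\bigl(i\pi(Nt-j)\bigr),\qquad\sum_{i=1}^{43}\gamma_{ij}^2=1,
\]
and choose the coefficients so that
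\begin{equation}\label{eq:orth}
\int_{J_j}\phi\,\Psi\bar\kk\,dt=0,\qquad\int_{J_j}\phi\,\chi\Psi B\Psi^\top dt=0 .
\end{equation}
This is possible because \eqref{eq:orth} consists of $6+36=42$ homogeneous linear equations in $43$ unknowns. The function $\phi$ is continuous, vanishes at the cell endpoints, and satisfies
\[
|\phi|\le10,\qquad\dot\phi=O(N),\qquad\int_{J_j}(1-\phi^2)\,dt=0 .
\]

Let $a:=\sqrt{Ne_0}$ and $\beta:=\sqrt{e_0/N}$, and assume that $a$ is smaller than a suitable constant. Then $e_0=a\beta\le\beta=a/N\le a$. The first choice of inputs is
\begin{equation}\label{eq:first}
u:=a\phi+\phi^2\,\bar\kk\cdot\bb,\qquad\et:=\et_0+a^{-1}\phi\,\Pi\bb .
\end{equation}
We have $u=O(a)$, $\et=O(\beta)$, $\et(0)=\et_0(0)$, and $\et(1)=\bm0$. In particular $\kk(1)=\bar\kk(1)$.

\paragraph{Step 4: estimates.}
Using $B\Pi=B$ and $\Pi+\bar\kk\bar\kk^\top=\Id$, we find
\begin{equation}\label{eq:split}
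B\et-u\bar\kk-u\et=(B\et_0-\bb)+\phi\,(a^{-1}B\bb-a\bar\kk)+(1-\phi^2)\bb+O(ae_0).
\end{equation}
After multiplication by $\Psi$, the second term on the right is $O(a)$, and by \eqref{eq:orth} its integral over each cell is zero. Its integral over any interval $[0,t]$ is thus $O(a/N)=O(\beta)$. The other terms are $O(e_0)$. Equation \eqref{eq:y} gives
\[
|y(t)|\le C\beta+C\int_0^t|y|^2d\tau\qquad\text{as long as }|z|\le1 .
\]
For small $\beta$, a continuity argument yields $|y|\le2C\beta$ and $|z|<1$ on all of $[0,1]$. The remainder in \eqref{eq:y} is therefore $O(\beta^2)=O(e_0/N)$.

Now integrate \eqref{eq:y} over $[0,1]$. The first term of \eqref{eq:split} cancels $y(0)$, by \eqref{eq:target}. The second contributes zero. The third contributes $O(e_0/N)$, because $\Psi\bb$ has Lipschitz constant $O(e_0)$ and $1-\phi^2$ has zero mean on each cell. Consequently
\[
|x(1)-\bar x(1)|\le Ce_0\,(1/N+a).
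\]
Fix $N$ so that $C/N\le\rho/2$. Then fix $\varepsilon_1$ so that $e_0\le\varepsilon_1$ implies $Ca\le\rho/2$ and all the smallness conditions above. This proves \eqref{eq:contr} for $\bm d=\bm0$.

We have already shown that $|x-\bar x|+|u|=O(a)$. Since $\dot\Pi=O(|\bar\om|)$ and $N\beta=a$, differentiating \eqref{eq:first} gives $\dot\et=O(a(1+|\bar\om|))$. The same bound follows for $\dot\kk-\dot{\bar\kk}$ and for $\om-\bar\om$. With $N$ fixed, these are the estimates \eqref{eq:size}.

\paragraph{Step 5: perturbations.}
The inputs are time functions fixed at $t=0$, so $\bm d$ does not change $\kk(\cdot)$. By P3, the perturbed and unperturbed velocities stay in a fixed ball. Gronwall's inequality shows that the two states differ by $O(\bar d)$ on $[0,1]$. This argument applies equally to the second choice below.

\paragraph{Step 6: regular arcs.}
Constants may now depend on $\mu$. The matrix $M^{-1}$ is bounded and Lipschitz in time. The second choice of inputs is
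\begin{equation}\label{eq:second}
u:=-\bar\kk\cdot M^{-1}\bb,\qquad\et:=\et_0-\Pi M^{-1}\bb .
\end{equation}
The endpoint conditions on $\et$ hold as before, and $u,\et,\dot\et$ are $O(e_0)$. Moreover $B\et-u\bar\kk=B\et_0-\bb$. Equations \eqref{eq:y} and \eqref{eq:target} give $y=O(e_0)$ on $[0,1]$ and $y(1)=O(e_0^2)$. The claim follows for $\varepsilon_2$ small enough. \eop

\subsection*{Proof of Proposition \ref{prop:plan}}

Let $\nu':=\nu/4$, and let $L$ be given by Proposition \ref{prop:rec} for $\nu'$. Cover $E$ by finitely many open balls of radius $\nu'/2$ centered in $E$. Since $E$ is connected, so is the intersection graph of these balls. Hence there is an integer $m$ such that any two points of $E$ are the ends of a sequence of $m$ points of $E$, with repetitions allowed, whose consecutive terms are at distance at most $\nu'$.

Starting from the given velocity and attitude at time $n$, keep the attitude constant, apply a constant thrust in $I_\delta$, and let $\ww$ be the exact solution. It stays in $B_R$. By Proposition \ref{prop:rec}, it is within $\nu'$ of a point $\ww_1\in E$ at some time $t_a\in[n,n+L]$. By the same proposition, there is
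\[
t_b\in[t_a+2m,\ t_a+2m+L]
\]
such that $\vv_r(t_b)$ is within $\nu'$ of a point $\ww_m\in E$. From $t_b$ on, the plan is the reference. To define it on $(t_a,t_b)$, join $\ww_1$ to $\ww_m$ by a sequence $\ww_1,\dots,\ww_m$ as above. Divide the interval into $m$ equal parts, and set $\ww=\ww_j$ on the $j$th part.

It remains to choose the attitude and the thrust on these parts. Let $f_*$ be the maximum of $|\ff|$ on $B_R\times\Sph\times I_\delta$, and let $h:=\min\{1/5,\nu'/(7f_*)\}$. For each $j$, Carath\'eodory's theorem gives
\[
\sum_{i=1}^4\theta_i\,\ff(\ww_j,\kk_i,T_i)=\bm0
\]
with convex weights $\theta_i$ and $(\kk_i,T_i)\in\Sph\times I_\delta$. Divide the $j$th part into equal cells of length $h'\in[h/2,h]$. In each cell, hold the pairs $(\kk_i,T_i)$ in succession for the durations $(1-5h)\theta_ih'$. Use the remaining time for five turns along great circles, each of duration $hh'$: from the current attitude to $\kk_1$, from each $\kk_i$ to the next, and from $\kk_4$ to $\kk_r(t_b)$. During the turns use any constant thrust in $I_\delta$. The resulting attitude is continuous on $[n,\infty)$, and on $(t_a,t_b)$ its rate is at most $\omega_1:=2\pi/h^2$.

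The integral of $\ff$ over a complete cell has norm at most $5hh'f_*$. A subinterval of $(t_a,t_b)$ of length at most one meets at most two incomplete cells, so the integral over it has norm at most $7hf_*\le\nu'$. Such a subinterval contains at most one jump of $\ww$, of size at most $\nu'$. Adding the two jumps at $t_a$ and $t_b$ gives a total defect of at most $4\nu'=\nu$. We may take $\ell_0=\lceil2L+2m\rceil$. \eop

\subsection*{Proof of Proposition \ref{prop:main}}

\paragraph{Parameters.}
Set $\rho:=\min\{1/8,\exp(-2\lambda)\}$, and take $\varepsilon_1,C_1$ from Proposition \ref{prop:loc}. Choose $\varepsilon\in(0,1]$ such that $2\varepsilon\le\varepsilon_1$ and
\begin{equation}\label{eq:eps}
C_1\sqrt{2\varepsilon}\le\delta\Delta,\qquad(1+\omega_{\max})\,C_1\sqrt{2\varepsilon}\le\delta\omega_{\max} .
\end{equation}
The second inequality holds for all $\omega_{\max}\ge1$ as soon as $2C_1\sqrt{2\varepsilon}\le\delta$, and we choose $\varepsilon$ in this way. Let $\Lambda$ be a Lipschitz constant of $\FF$ with respect to $\vv$ on $B_R\times\Sph$, and set
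\[
\nu:=\frac\varepsilon4\exp(-\Lambda),\qquad d_0:=\min\Bigl\{1,\frac{\varepsilon}{4C_1}\Bigr\}.
\]
Only now do we take $\omega_1,\ell_0$ from Proposition \ref{prop:plan}, and we set $\omega_0:=\max\{1,\omega_1/(1-\delta)\}$. For a regular reference, we decrease $\varepsilon_2$ so that $C_2\sqrt{\varepsilon_2}\le C_1$. The second choice of inputs then also satisfies \eqref{eq:size} as written.

\paragraph{Input limits.}
Whenever $|\vv(n)|\le R$, Proposition \ref{prop:plan} provides a plan of length at most $\ell_0$ satisfying \eqref{eq:near}. Step 2 of the feedback is thus well defined. The nominal arc satisfies $|x(n)-\bar x(n)|\le2\varepsilon$, so Proposition \ref{prop:loc} applies. Inequalities \eqref{eq:size} and \eqref{eq:eps} imply \eqref{eq:limits}. By \eqref{eq:speed}, we have $|\vv(t)|\le R$ for $t\ge t_0+1$, so Step 1 can be active only at time $t_0$.

\paragraph{Decrease of the plan length.}
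Let $|\vv(n)|\le R$. By \eqref{eq:contr},
\begin{equation}\label{eq:half}
|x(n+1)-\bar x(n+1)|\le2\rho\varepsilon+C_1d_0\le\varepsilon/2 .
\end{equation}
The bound on the defect gives $|\bar\vv(t)-\ww(t)|\le\nu+\Lambda\int_n^t|\bar\vv-\ww|\,d\tau$ on $[n,n+1]$. By Gronwall's inequality, $|\bar\vv(n+1)-\ww(n+1)|\le\varepsilon/4$. The restriction of the selected plan to $[n+1,\infty)$ therefore satisfies \eqref{eq:near} at time $n+1$. The selected length decreases by at least one per period until it reaches zero, and it then remains zero. This happens no later than $t_0+1+\ell_0$.

\paragraph{Decrease of the position error.}
When the length is zero, the nominal arc is the reference translated by $\tilde\pp(n)-\sat_\varepsilon(\tilde\pp(n))$. If $|\tilde\pp(n)|>\varepsilon$, then \eqref{eq:half} gives
\[
|\tilde\pp(n+1)|\le|\tilde\pp(n)|-\varepsilon/2 .
\]
If $|\tilde\pp(n)|\le\varepsilon$, it gives $e(n+1)\le\varepsilon/2$. The speed is at most $R+e(t_0)$ during the first period and at most $R$ afterwards. Hence $|\tilde\pp|\le C(1+e(t_0))$ up to time $t_0+1+\ell_0$. It follows that $e(t_1)\le\varepsilon$ at an integer $t_1\le t_0+C(1+e(t_0))$. The same speed bounds give $e(t)\le C(1+e(t_0))$ on $[t_0,t_1]$.

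\paragraph{Final convergence.}
If $e(n)\le\varepsilon$, then $|\vv(n)|\le R$, the selected plan has length zero, and the nominal arc is the reference. Thus
\[
e(n+1)\le\rho e(n)+C_1\bar d\le\varepsilon .
\]
By induction, $e(n)\le\rho^{\,n-t_1}e(t_1)+2C_1\bar d$ for all integers $n\ge t_1$. Substituting this bound in \eqref{eq:size} proves (ii), and also completes the proof of (i).

For a regular reference, the left-hand side of \eqref{eq:exp} is at most $C(e(n)+\bar d)$ on $[n,n+1)$. When $e(n)\le\varepsilon_2$, this follows from the second part of Proposition \ref{prop:loc}. Otherwise it follows from \eqref{eq:size} and $\sqrt{e(n)}\le e(n)/\sqrt{\varepsilon_2}$. This proves (iii). \eop

\subsection*{Proof of Proposition \ref{prop:slow}}

Take $V=|\vv_r(0)|$. Decrease $\delta$ so that $I_\delta$ contains a value $T_0<g$, and also contains $g$ in case (a). For the given $\omega_{\max}$, choose $\varepsilon$ satisfying \eqref{eq:eps}, with the other parameters $\rho,\nu,d_0$ as before. The preceding proof used the threshold $\omega_0$ only to obtain \eqref{eq:eps} and plans of bounded length. It is thus enough to construct such plans for every $\nu>0$. We replace $E$ by the compact set of true equilibria
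\[
\mathcal T:=\{(\vv,\kk):\ \ff(\vv,\kk,T)=\bm0\text{ for some }T\in I_\delta\}\subset B_{R_0}\times\Sph .
\]

\paragraph{Step 1: $\mathcal T$ is connected.}
Let $\mathcal S$ be the set of $(\nn,\kk,T,q)\in\Sph\times\Sph\times I_\delta\times[0,\infty)$ such that $|q\FF(\nn,\kk)-T\kk|=g$. Write $\FF=\FF(\nn,\kk)$, which is nonzero by P3. The defining condition is a quadratic equation in $q$, with roots
\[
q_\pm=\frac{T\,\FF\cdot\kk\pm\sqrt{g^2|\FF|^2-T^2|\FF\times\kk|^2}}{|\FF|^2},\qquad q_+q_-=\frac{T^2-g^2}{|\FF|^2}.
\]
For $0\le T\le g$, the root $q_+$ is real, nonnegative, and continuous. Its graph $\mathcal S_0$ over $\Sph\times\Sph\times(I_\delta\cap[0,g])$ is a path-connected subset of $\mathcal S$.

Every point of $\mathcal S$ can be joined to $\mathcal S_0$ within $\mathcal S$. If $T>g$, lower $T$ to $g$ while keeping $(\nn,\kk)$ fixed and following the same root. The discriminant does not decrease, and the root cannot vanish before $T=g$. Next, a point with $T\le g$ that is not in $\mathcal S_0$ must have $T=g$ and $q=0$. Keeping these two values, move $\nn$ to $\kk$. Since $\FF(\kk,\kk)=-k_aC_D(\pi)\kk$, one has $q_+=0$ there. Thus $\mathcal S$ is path-connected.

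Now write an element of $\mathcal T$ as $(\sqrt q\,\nn,\kk)$, with equilibrium thrust $T$. Join $(\nn,\kk,T,q)$ in $\mathcal S$ to a point with $\nn=\kk$ and $T=T_0$. Along this path, the vector $q\FF-T\kk$ moves on the sphere of radius $g$, starting at $-\bg$. By path lifting for the bundle $SO(3)\to\Sph$, there are rotations $O$, continuous along the path and starting at the identity, that take this vector to $-\bg$. By P1 and P2, $(\sqrt q\,O\nn,O\kk)$ is a path in $\mathcal T$. Its endpoint is necessarily
\[
(z_0\kk_0,\kk_0),\qquad z_0:=\sqrt{\frac{g-T_0}{k_aC_D(\pi)}} .
\]
This endpoint does not depend on the starting element, so $\mathcal T$ is connected.

\paragraph{Step 2: approaching $\mathcal T$.}
Let $\nu'\in(0,(1-\delta)\omega_{\max}]$. First turn the axis to $\kk_0$ at the rate $(1-\delta)\omega_{\max}$, with $\ww$ the exact solution for the thrust $T_0$. Then keep $\bar\kk=\kk_0$.

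In case (a), apply $\bar T=g$. Then $\frac d{dt}|\ww|\le-c|\ww|^2$, and $\ww$ comes within $\nu'$ of zero in a bounded time. Note that $(\bm0,\kk_0)\in\mathcal T$.

In case (b), keep $\bar T=T_0$. The horizontal part $\ww_h$ of $\ww$ satisfies
\[
\dot\ww_h=-k_a|\ww|\,(C_D+C_L\cot\alpha)\,\ww_h .
\]
Hence $\frac d{dt}|\ww_h|\le-c'|\ww_h|^2$ for some $c'>0$, and $|\ww_h|\le\nu'$ after a bounded time. At that time, let $\ww$ jump to its vertical projection $z\kk_0$. The exact solution then remains vertical, with
\[
\dot z=g-T_0+\kk_0\cdot\FF(z\kk_0,\kk_0).
\]
The right-hand side is strictly decreasing in $z$ and vanishes at $z_0$. Thus $|z-z_0|\le\nu'$ after a further bounded time.

In both cases, at a time $t_a$ with $t_a-n$ bounded independently of the initial point in $B_R\times\Sph$, a jump of size at most $\nu'$ leads to a point of $\mathcal T$ with attitude $\kk_0$.

\paragraph{Step 3: moving along $\mathcal T$.}
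Since $\mathcal T$ is compact and connected, there is an integer $m$ such that any two of its points are joined by a sequence $(\ww_j,\kk_j)_{0\le j\le m}$ in $\mathcal T$ with steps of size at most $\nu'$. Choose $t_b\in[t_a+2m,t_a+2m+L_r]$ with $(\vv_r(t_b),\kk_r(t_b))\in\mathcal T$, and use such a sequence to join the point of Step 2 to this one.

Divide $(t_a,t_b)$ into $m$ equal parts, indexed by $j=0,\dots,m-1$. On part $j$, set $\ww=\ww_j$, apply an equilibrium thrust of $(\ww_j,\kk_j)$, and turn $\bar\kk$ uniformly from $\kk_j$ to $\kk_{j+1}$ along the shortest arc. This arc has length at most $\pi\nu'/2$ and the part lasts at least two time units, so the rate is at most $\nu'$. On these parts $|\ff|\le C\nu'$, with $C$ independent of $\nu'$, and a unit time interval contains at most one of the jumps between parts. Continue with the reference from $t_b$ on.

The resulting triple has defect at most $C'\nu'$, with $C'$ independent of $\nu'$, and $t_b-n$ is uniformly bounded. Taking $\nu'\le\nu/C'$ gives the required plans. \eop

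\end{document}
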